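# SMOOTH CONVEX RELAXATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weakly lower semicontinuous epi-pointed function on a reflexive space, we represent the lower semicontinuous convex hull by barycenters and asymptotic directions. We deduce that the hull inherits the Gâteaux or Fréchet differentiability of the function. Among spaces with a Fréchet smooth norm, this property characterizes reflexivity. We then drop the assumptions on the function, and work in any Banach space where Lipschitz convex functions are uniform limits of $C^1$ convex functions; reflexive spaces and spaces with separable dual are examples. There, a $C^1$ convex function can be inserted between a continuous convex function $g$ and a proper function $f\ge g$ if and only if $g$ is Fréchet differentiable wherever it touches the lower semicontinuous convex hull of $f$. In the same spaces, this yields a Whitney extension theorem for $C^1$ convex functions from arbitrary subsets, and shows that every equivalent Fréchet smooth norm on a closed subspace extends to an equivalent Fréchet smooth norm.

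**Key words.** lower semicontinuous convex hull, asymptotic function, Fréchet differentiability, convex Whitney extension, smooth norm

**AMS subject classifications.** 26B25, 46B03, 46G05, 49J45, 52A41

## 1. Introduction.

This paper asks when a nonconvex problem on a real Banach space $X$ has a convex relaxation that is also smooth. The first candidate is the lower semicontinuous (lsc) convex hull $\overline{\mathrm{co}}f$ of the objective $f$. When $X$ is reflexive and $f$ is weakly lsc and epi-pointed, Correa and Hantoute [11, Theorem 11(ii)] proved that

$$\operatorname{argmin}\overline{\mathrm{co}}f=\overline{\mathrm{co}}(\operatorname{argmin}f)+\overline{\mathrm{co}}(\operatorname{argmin}f^\infty),\tag{1}$$

where $f^\infty$ is the asymptotic function of $f$.

In $\mathbb R^n$, formula (1) holds without closures and is due to Benoist and Hiriart-Urruty [9]. There it comes with a formula for $\partial(\overline{\mathrm{co}}f)$, which shows that the hull of a differentiable epi-pointed function is differentiable; see also [13, 15]. The closures in (1) block this argument in infinite dimensions, because a limit of points of differentiability need not be such a point. Uniform continuity of the derivative does pass to the hull [10, Theorem 7], but a $C^\infty$ function on $\ell_2$ can have a nondifferentiable hull [12, Example II.5.6(a)].

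Our first step is to replace the closures in (1) by barycenters (Theorem 2). This gives the differentiability theorem for weakly lsc epi-pointed functions on reflexive spaces (Theorem 4). None of these three assumptions can be omitted.

For a general $f$, a smooth relaxation must therefore be sought below the hull. We prescribe its quality by a continuous convex function $g\le f$, for instance the supremum of the affine lower bounds that we wish to keep, and we ask for a convex $F$ such that

$$F\in C^1(X),\qquad g\le F\le f.\tag{2}$$

Any such $F$ touches $g$ from above on the *contact set*

$$C(g,f):=\{x\in X\mid g(x)=\overline{\mathrm{co}}f(x)\},\tag{3}$$

so $g$ must be Fréchet differentiable on this set. For $g\equiv\inf f$, the contact set is the argmin set described by (1).

Our main result, Theorem 7, says that this necessary condition is also sufficient. It requires no compactness, coercivity, or semicontinuity of $f$. The only assumption is that Lipschitz convex functions on $X$ can be approximated uniformly by $C^1$ convex functions, and this assumption is itself necessary. In such spaces the theorem settles two extension problems.

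The first is Whitney's problem for convex functions: given values and derivatives on a set $E$, decide whether they come from a convex $F\in C^1(X)$. Azagra and Mudarra solved it for compact subsets of $\mathbb R^n$ [6] and of Hilbert spaces [8]. They also solved it for arbitrary subsets of $\mathbb R^n$ [7], with a criterion involving an auxiliary subspace and additional data. Uniformly continuous derivatives are treated in [4]. To our knowledge, the $C^1$ problem was open for general noncompact subsets of $\ell_2$, even bounded ones. Theorem 9 solves it for arbitrary $E$, by conditions on the given data alone.

The second is the extension of smooth norms from a subspace. Zizler [17] showed that this can fail for Gâteaux smooth norms in separable spaces; see also [12, Section II.8]. Theorem 11 shows that Fréchet smooth norms do extend. We know of no earlier proof of this, even when $X^*$ is separable.

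Section 2 fixes the notation. Section 3 treats the hull itself, section 4 solves problem (2), and section 5 contains the extension theorems.

## 2. Notation.

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and null vector $\theta$. We write $\mathrm I_A$ for the indicator function of $A$, $\Box$ for inf-convolution, $f^*$ for the conjugate, and $\partial f$ for the Fenchel subdifferential. Affine functions are assumed continuous, and the linear part of an affine function is called its *slope*.

The hull $\overline{\mathrm{co}}f$ has epigraph $\overline{\mathrm{co}}(\operatorname{epi}f)$. If $f$ is proper and has an affine minorant, then $\overline{\mathrm{co}}f$ is the supremum of these minorants. In that case, for each $x\in\operatorname{dom}\overline{\mathrm{co}}f$ there are finitely supported probability measures $\mu_n$ on $\operatorname{dom}f$ with

$$\int y\,d\mu_n(y)\to x,\qquad\int f\,d\mu_n\to\overline{\mathrm{co}}f(x).\tag{4}$$

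A proper function $f$ is *epi-pointed* if

$$f\ge x_0^*+r\|\cdot\|-c\quad\text{for some }x_0^*\in X^*,\ r>0,\ c\in\mathbb R.\tag{5}$$

In reflexive spaces this is the condition of [11, Proposition 13]. As in [11, (28)], we set

$$f^\infty(z):=\liminf_{s\to0^+,\ y\rightharpoonup z}sf(s^{-1}y),$$

where the lower limit is taken in the weak topology. This function is positively homogeneous, vanishes at $\theta$, and satisfies

$$f^\infty\ge x^*\quad\text{for all }x^*\in\operatorname{dom}f^*.\tag{6}$$

DEFINITION 1. *Let $1\le m\le\infty$. The space $X$ has property $(A_m)$ if every Lipschitz convex function on $X$ is a uniform limit of convex functions of class $C^m$.*

Mollification shows that $\mathbb R^n$ has $(A_\infty)$. Property $(A_1)$ holds whenever $X$ has an equivalent norm whose dual norm is locally uniformly rotund; see [5]. This covers all reflexive spaces and all spaces with separable dual [12, Chapters II and VII].

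Recall that a finite lsc convex function on $X$ is locally Lipschitz, and that it is of class $C^1$ as soon as it is Fréchet differentiable everywhere. We use Šmulyan's classical test in the following form.

LEMMA 1. *Let $g:X\to\mathbb R$ be continuous and convex, and let $x\in X$.*

(i) *Let $\ell_n\le g$ be affine with slopes $x_n^*$, and suppose that $x_n\to x$ and $\ell_n(x_n)\to g(x)$. Then $(x_n^*)$ is bounded. If $g$ is Fréchet differentiable at $x$, then $x_n^*\to g'(x)$ in norm.*

(ii) *Suppose that $g$ is the supremum of a family $\mathcal L$ of affine functions. If the slopes of every sequence $(\ell_n)\subset\mathcal L$ with $\ell_n(x)\to g(x)$ converge in norm, then $g$ is Fréchet differentiable at $x$.*

*Proof.* (i) We have $\langle x_n^*,w\rangle\le g(x_n+w)-\ell_n(x_n)$. Since $g$ is Lipschitz near $x$, for every $x^*\in X^*$ and all small $t>0$ we get

$$t\limsup_n\|x_n^*-x^*\|\le\sup_{\|w\|\le t}\big(g(x+w)-g(x)-\langle x^*,w\rangle\big).$$

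Both assertions follow.

(ii) Interlacing two sequences shows that the limit $x^*$ of the slopes does not depend on the sequence. Clearly $x^*\in\partial g(x)$. Let $w_n\to\theta$ with $w_n\ne\theta$, and choose $\ell_n\in\mathcal L$ with $\ell_n(x+w_n)>g(x+w_n)-\|w_n\|^2$. The slopes $x_n^*$ are bounded by (i). Hence $\ell_n(x)\to g(x)$, and so $x_n^*\to x^*$. Thus

$$0\le g(x+w_n)-g(x)-\langle x^*,w_n\rangle\le\langle x_n^*-x^*,w_n\rangle+\|w_n\|^2=o(\|w_n\|).\qquad∎$$

## 3. Subdifferential of the convex hull via barycenters.

A *representation* of $x\in X$ is a pair $(\mu,\nu)$, where $\mu$ is a Borel probability measure and $\nu$ is a finite positive Borel measure, both carried by a closed separable subspace and with finite first moments, such that

$$x=\int y\,d\mu(y)+\int z\,d\nu(z).$$

The next result is the infinite-dimensional form of the formulas in [9]. Its proof uses a compactification familiar from generalized Young measures [1].

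THEOREM 2. *Let $X$ be reflexive, and let $f:X\to\mathbb R\cup\{+\infty\}$ be weakly lsc and epi-pointed. For every $x\in\operatorname{dom}\overline{\mathrm{co}}f$,*

$$\overline{\mathrm{co}}f(x)=\min\Big\{\int f\,d\mu+\int f^\infty d\nu\ \Big|\ (\mu,\nu)\text{ represents }x\Big\}.\tag{7}$$

*For every pair attaining this minimum,*

$$\partial(\overline{\mathrm{co}}f)(x)=\{x^*\mid x^*\in\partial f(y)\ \mu\text{-a.e. and }x^*\in\partial f^\infty(z)\ \nu\text{-a.e.}\}.\tag{8}$$

*If $\inf f\in\mathbb R$, the minimizers of $\overline{\mathrm{co}}f$ are exactly the points that have a representation with $\mu$ carried by $\operatorname{argmin}f$ and $\nu$ carried by $\operatorname{argmin}f^\infty$.*

*Proof.* If $(\mu,\nu)$ represents $x$ and $\ell\le f$ is affine, then (6) gives $\ell(x)\le\int f\,d\mu+\int f^\infty d\nu$. This proves "$\le$" in (7).

For the converse, we subtract an affine function and assume that $f\ge r\|\cdot\|$. Take $\mu_n$ as in (4), and let $Y$ be the closed linear span of their supports. Since $Y$ is separable and reflexive, $K:=B_Y\times[0,1]$ is compact and metrizable in the weak topology. Its weak and norm Borel sets coincide. Define on $K$

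$$\widehat f(z,s):=sf(s^{-1}z)\quad(s>0),\qquad\widehat f(z,0):=f^\infty(z).$$

This function is nonnegative. It is weakly lsc, by the weak lower semicontinuity of $f$ and the definition of $f^\infty$.

Let $\pi_n$ be the image of the measure $(1+\|y\|)\,d\mu_n(y)$ under the map $y\mapsto(1+\|y\|)^{-1}(y,1)$. Its mass is at most $1+r^{-1}\int f\,d\mu_n$, so a subsequence converges weak* to a positive measure $\pi$ on $K$. By (4),

$$\int z\,d\pi=x,\qquad\int s\,d\pi=1,\qquad\int\widehat f\,d\pi\le\overline{\mathrm{co}}f(x).$$

Let $\nu$ be the restriction of $\pi$ to $\{s=0\}$, and let $\mu$ be the image of $s\,d\pi$ under $(z,s)\mapsto s^{-1}z$. Then $\int\|y\|\,d\mu\le\pi(K)$, the pair $(\mu,\nu)$ represents $x$, and $\int f\,d\mu+\int f^\infty d\nu=\int\widehat f\,d\pi$. This proves (7).

Both sides of (8) lie in $\operatorname{dom}f^*$. For $x^*$ in this set and an optimal pair,

$$\overline{\mathrm{co}}f(x)+f^*(x^*)-\langle x^*,x\rangle=\int\big(f+f^*(x^*)-x^*\big)\,d\mu+\int(f^\infty-x^*)\,d\nu.$$

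The two integrands are nonnegative. They vanish exactly where $x^*\in\partial f(y)$ and $x^*\in\partial f^\infty(z)$, respectively, which gives (8). The last assertion follows from (7), because $f^\infty\ge0=f^\infty(\theta)$ when $f$ is bounded below. ∎

Unlike limits, barycenters transmit differentiability. As in the finite-dimensional argument of [15], it suffices to move a positive fraction of the mass.

PROPOSITION 3. *Let $X$ and $f$ be as in Theorem 2, and let $g:X\to\mathbb R$ be continuous and convex with $g\le f$. If $g$ is Fréchet (respectively, Gâteaux) differentiable at each point of $\{g=f\}$, then it is so at each point of $C(g,f)$.*

*Proof.* Let $x\in C(g,f)$. Subtracting from both functions an affine function that supports $g$ at $x$, we may assume that $g\ge0=g(x)$. Let $(\mu,\nu)$ be optimal in (7). Then $f=g=0$ holds $\mu$-a.e., and $f^\infty=0$ holds $\nu$-a.e.

The function $\omega(y,t):=\sup_{\|w\|\le t}g(y+w)$ is lsc in $y$. Since $g$ is continuous, there is $\rho>0$ such that

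$$A:=\{y\mid f(y)=0,\ \omega(y,\rho)\le1\}$$

has measure $\lambda:=\mu(A)>0$. For $w\in X$ and every affine $\ell\le g$, with slope $x^*$, (6) gives

$$\ell(x+\lambda w)=\int_A\ell(y+w)\,d\mu+\int_{X\setminus A}\ell\,d\mu+\int x^*d\nu\le\int_Ag(y+w)\,d\mu.$$

Taking the supremum over $\ell$, we obtain

$$0\le g(x+\lambda w)\le\int_Ag(y+w)\,d\mu(y).\tag{9}$$

For $y\in A$ we have $g'(y)=\theta$, and convexity gives $\omega(y,t)/t\le1/\rho$ for $0<t\le\rho$. In the Fréchet case, $\omega(y,t)/t\to0$ as $t\to0^+$. By dominated convergence, the right-hand side of (9) is then $o(\|w\|)$. In the Gâteaux case, apply dominated convergence to $g(y+tw)/t$ for each fixed $w\in B_X$. ∎

THEOREM 4. (i) *Let $X$ be reflexive, and let $f:X\to\mathbb R$ be weakly lsc and epi-pointed. If $f$ is Gâteaux differentiable, so is $\overline{\mathrm{co}}f$. If $f$ is Fréchet differentiable, then $\overline{\mathrm{co}}f\in C^1(X)$.*

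(ii) *Every nonreflexive space with a Fréchet smooth norm carries a weakly lsc epi-pointed $C^1$ function whose lsc convex hull is not Gâteaux differentiable.*

*Proof.* (i) The function $g:=\overline{\mathrm{co}}f$ is finite, hence continuous. At a point of $\{g=f\}$, it lies between a supporting affine function and $f$, so it is differentiable in the same sense as $f$. Since $C(g,f)=X$, Proposition 3 applies.

(ii) Write $X=Y\times\mathbb R$, where $Y$ is a closed hyperplane. By James's theorem, some $y^*\in Y^*$ of norm one does not attain its norm. Set

$$\psi(y):=(1+\|y\|^2)^2-4\langle y^*,y\rangle^2=(1-\|y\|^2)^2+4\big(\|y\|^2-\langle y^*,y\rangle^2\big).$$

The first expression shows that $\psi$ is even, weakly lsc, and $C^1$. The second shows that $\psi>0$ and $\inf\psi=0$. Hence

$$f(y,t):=\sqrt{\psi(y)+t^2}\tag{10}$$

is weakly lsc and $C^1$. It is epi-pointed, since $f(y,t)\ge\max\{\|y\|^2-1,|t|\}$. Averaging $f$ over $(\pm y_n,t)$, where $\psi(y_n)\to0$, gives $\overline{\mathrm{co}}f(\theta,t)=|t|$. ∎

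*Example 1.* Formula (10) also shows that the other two assumptions in Theorem 4(i) are needed. With $\psi(y)=e^{-y^2}$ on $\mathbb R$, as in [11, Example 3(i)], only epi-pointedness fails. With $\psi(y)=(1-\|y\|^2)^2+\sum_ny_n^2/n$ on $\ell_2$, only weak lower semicontinuity fails.

In all three examples, $g(y,t):=|t|$ lies strictly below $f$, and yet (2) has no convex solution. This is why the hull must appear in (3).

## 4. Smooth relaxation and the contact set.

In this section, $g:X\to\mathbb R$ is continuous and convex, and $f:X\to\mathbb R\cup\{+\infty\}$ is any proper function with $f\ge g$. We write $h:=\overline{\mathrm{co}}f$ and $C:=C(g,f)$. Note that $g\le h$ and that $C$ is closed.

The key step is to lower $h$ until it is tangent to $g$ along $C$, while keeping convexity and creating no new contact point.

LEMMA 5. *In any Banach space, there is a continuous convex function $q:X\to\mathbb R$ such that $g\le q\le h$, $\{q=g\}=C$, and, for every $c\in C$,*

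$$q(x)-g(x)=O(\|x-c\|^2)\quad\text{as }x\to c.$$

*Proof.* Let $\delta(x,t)$ be the distance from $(x,t)$ to $\operatorname{epi}h$ for the norm $\|x\|+|t|$. This function is nonnegative, convex, and continuous. It is nonincreasing in $t$ and vanishes exactly on $\operatorname{epi}h$. Therefore

$$\Psi(x,t):=g(x)+\delta(x,t)^2-t$$

is convex, continuous, and strictly decreasing in $t$. It is nonnegative at $t=g(x)$ and nonpositive at $t=g(x)+\delta(x,g(x))^2$. Hence $\Psi(x,\cdot)$ has a unique zero $q(x)$, and

$$g(x)\le q(x)\le g(x)+\delta(x,g(x))^2.\tag{11}$$

The set $\operatorname{epi}q=\{\Psi\le0\}$ is closed and convex, and it contains $\operatorname{epi}h$. Thus $q$ is convex and continuous, and $q\le h$. Moreover, $q(x)=g(x)$ if and only if $\delta(x,g(x))=0$, that is, $x\in C$.

Finally, if $c\in C$, then $(c,g(c))\in\operatorname{epi}h$, and so $\delta(x,g(x))\le\|x-c\|+|g(x)-g(c)|$. Since $g$ is locally Lipschitz, (11) gives the last assertion. ∎

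We next smooth in the gap between $g$ and $q$. Gluing convex approximations by smooth maxima is the method of [2, 5], and the implicit smooth maximum used below is a standard tool of renorming theory [14].

THEOREM 6. *If $X$ has $(A_m)$, there is a continuous convex function $F:X\to\mathbb R$ such that:*

(i) *$g\le F\le h$ on $X$, and both inequalities are strict on $X\setminus C$;*

(ii) *$F$ is of class $C^m$ on $X\setminus C$;*

(iii) *$F(x)-g(x)=O(\|x-c\|^2)$ as $x\to c$, for every $c\in C$.*

*Proof.* Take $q$ from Lemma 5, and let $R$ be the norm of some subgradient of $g$. For $n\ge2$, set

$$u_n:=\big(1-\tfrac1n\big)g+\tfrac1nq,\qquad v_n:=u_n\,\Box\,(R+n)\|\cdot\|.$$

Each $v_n$ is a finite Lipschitz convex minorant of $u_n$. For fixed $x$, convex combinations of one subgradient of $g$ and one of $q$ give subgradients of $u_n$ at $x$ that are bounded in $n$. Hence $v_n(x)=u_n(x)$ for all large $n$.

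By $(A_m)$, choose convex $F_n\in C^m(X)$ with $v_n-2n^{-2}\le F_n\le v_n-n^{-2}$. Then

$$F_n+n^{-2}\le g+\frac{q-g}{n}\quad\text{on }X,\tag{12}$$

and, for each $x$ and all sufficiently large $n$,

$$F_n(x)\ge g(x)+\frac{q(x)-g(x)}{n}-\frac2{n^2}.\tag{13}$$

Fix a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,-1]$ and has $\chi(0)=1$. Then $\chi$ is nondecreasing, $\chi'>0$ wherever $\chi>0$, and $\chi>1$ on $(0,+\infty)$. Define

$$\Theta(x,t):=\sum_{n\ge2}\chi\big(n^2(F_n(x)-t)\big),\qquad F(x):=\inf\{t\mid\Theta(x,t)\le1\}.$$

The function $\Theta:X\times\mathbb R\to[0,+\infty]$ is convex and is nonincreasing in $t$, so $F$ is convex. If $t<F_n(x)$ for some $n$, then $\Theta(x,t)>1$. If $t\ge\frac12(g+q)(x)$, then $\Theta(x,t)=0$ by (12). Therefore

$$\sup_nF_n\le F\le\tfrac12(g+q).$$

In particular, $F$ is finite and locally bounded above, hence continuous. By (13), $F\ge g$, and the inequality is strict wherever $q>g$. Together with Lemma 5, this proves (i) and (iii).

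To prove (ii), let $x_0\notin C$, so that $F(x_0)>g(x_0)$. By continuity of $g$ and $q$, there are an open neighborhood $V$ of $(x_0,F(x_0))$ and an integer $N$ such that

$$g(x)+\frac{q(x)-g(x)}n<t\quad\text{for all }(x,t)\in V,\ n\ge N.$$

By (12), the terms of $\Theta$ with $n\ge N$ vanish on $V$. Hence $\Theta\in C^m(V)$. For $x$ near $x_0$ we have $(x,F(x))\in V$, and so $\Theta(x,F(x))=1$. At least one term of the sum is then positive, which gives $\partial_t\Theta(x,F(x))<0$. By the implicit function theorem, $F$ is of class $C^m$ near $x_0$. ∎

We can now solve problem (2).

THEOREM 7. *Let $X$ have $(A_1)$. For a continuous convex function $g:X\to\mathbb R$ and a proper function $f\ge g$, the following are equivalent:*

(i) *there is a convex $F\in C^1(X)$ with $g\le F\le f$;*

(ii) *$g$ is Fréchet differentiable at every point where $g=\overline{\mathrm{co}}f$.*

*Conversely, a Banach space in which* (ii) *always implies* (i) *has $(A_1)$.*

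*Proof.* If (i) holds, then $F\le h$, and so $F=g$ on $C$. At each point of $C$, the function $g$ lies between a supporting affine function and $F$. This gives (ii).

If (ii) holds, take $F$ from Theorem 6. It is differentiable on $X\setminus C$ by part (ii) of that theorem, and Fréchet differentiable on $C$ by part (iii). Being convex, it is of class $C^1$.

For the last assertion, take $f$ Lipschitz and convex and $g:=f-\varepsilon$. Then $C=\emptyset$, and (i) provides the required approximation. ∎

*Remark 1.* Let $X$ have $(A_1)$, and let $f$ be proper and bounded below. Theorem 6 with $g\equiv\inf f$ gives a convex $C^1$ minorant $F$ of $f$ such that

$$\inf F=\inf f,\qquad\operatorname{argmin}F=\operatorname{argmin}\overline{\mathrm{co}}f.$$

The Lipschitz constant can also be controlled.

PROPOSITION 8. *Let $X$ have $(A_1)$, and suppose that $g$ is $L$-Lipschitz and satisfies Theorem* 7(ii). *For every $M>L$, the function $F$ in Theorem* 7(i) *can be chosen $M$-Lipschitz. If the norm of $X$ is uniformly smooth, one can take $M=L$.*

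*Proof.* For $M\ge L$, the function $h_M:=h\,\Box\,M\|\cdot\|$ is convex and $M$-Lipschitz, and $g\le h_M\le h$. Any finite convex minorant of $h_M$ is $M$-Lipschitz. By Theorem 7, it suffices to show that $g$ is Fréchet differentiable at each $x\notin C$ with $g(x)=h_M(x)$.

Choose $y_n$ with $h(y_n)+M\|x-y_n\|\to g(x)$. Since $h$ is lsc and $x\notin C$, we may assume that $\|x-y_n\|\ge a$ for some $a>0$. Put $e_n:=(x-y_n)/\|x-y_n\|$. From $g\le h$ and the convexity of $g$,

$$g(x-ae_n)\le g(x)-Ma+o(1).$$

This is impossible if $M>L$. If $M=L$, it gives $g(x\pm w)\le g(x)+L(\|ae_n\pm w\|-a)+o(1)$. Hence

$$g(x+w)+g(x-w)-2g(x)\le L\sup_{\|e\|=1}\big(\|ae+w\|+\|ae-w\|-2a\big).$$

Under uniform smoothness the right-hand side is $o(\|w\|)$, so $g$ is Fréchet differentiable at $x$. ∎

## 5. Extension theorems.

Let $E\subset X$ be any nonempty set, and let $f:E\to\mathbb R$ and $G:E\to X^*$ be given. We extend $f$ by $+\infty$ outside $E$, and for $y\in E$ we set

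$$\ell_y(x):=f(y)+\langle G(y),x-y\rangle,\qquad D(x,y):=f(x)-\ell_y(x).$$

THEOREM 9. *Let $X$ have $(A_1)$. There is a convex $F\in C^1(X)$ with $F=f$ and $F'=G$ on $E$ if and only if the following conditions hold:*

(W1) *$D(x,y)\ge0$ for all $x,y\in E$;*

(W2) *$\sup_{y\in E}\ell_y(x)<+\infty$ for all $x\in X$;*

(W3) *if $y_n\in E$ and $\mu_n$ are finitely supported probability measures on $E$ with norm convergent barycenters, then*

$$\int D(x,y_n)\,d\mu_n(x)\to0\quad\Longrightarrow\quad(G(y_n))\text{ converges in norm}.$$

*Suppose in addition that $L:=\sup_E\|G\|<+\infty$. Then* (W2) *follows from* (W1), *and $F$ can be chosen $M$-Lipschitz for any $M>L$. If the norm is uniformly smooth, one can take $M=L$.*

*Proof.* Suppose that $F$ exists. Then $\ell_y\le F$, which gives (W1) and (W2). Let $y_n$ and $\mu_n$ be as in (W3), with barycenters $b_n\to b$. By Jensen's inequality,

$$0\le F(b_n)-\ell_{y_n}(b_n)\le\int D(x,y_n)\,d\mu_n(x).$$

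If the right-hand side tends to zero, Lemma 1(i) gives $G(y_n)\to F'(b)$.

Conversely, assume (W1)–(W3) and set $g:=\sup_{y\in E}\ell_y$. By (W2), this convex function is finite, hence continuous. By (W1), $g=f$ on $E$.

We check that $g$ is Fréchet differentiable at each $b\in C(g,f)$. By (4), there are finitely supported probability measures $\mu_n$ on $E$ with barycenters $b_n\to b$ and $\int f\,d\mu_n\to g(b)$. Let $y_n\in E$ satisfy $\ell_{y_n}(b)\to g(b)$. The slopes $G(y_n)$ are bounded by Lemma 1(i), so

$$\int D(x,y_n)\,d\mu_n(x)=\int f\,d\mu_n-\ell_{y_n}(b_n)\to0.$$

By (W3) these slopes converge, and Lemma 1(ii) applies.

Theorem 7 now gives a convex $F\in C^1(X)$ with $g\le F\le f$. For $y\in E$, we have $\ell_y\le F$ and $\ell_y(y)=f(y)=F(y)$. Hence $F'(y)=G(y)$.

If $L<+\infty$, fix $x_0\in E$. Then (W1) gives $\ell_y\le f(x_0)+L\|\cdot-x_0\|$ for all $y\in E$. Thus (W2) holds and $g$ is $L$-Lipschitz, so Proposition 8 completes the proof. ∎

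For epi-pointed data in a reflexive space, section 3 allows us to remove the convex combinations from (W3).

COROLLARY 10. *Let $X$ be reflexive, and suppose that $E$ is bounded or that $f$ is epi-pointed. Then Theorem 9 remains true with* (W3) *replaced by the following condition:*

(W3′) *for every bounded sequence $(x_i)\subset E$ and every sequence $(y_n)\subset E$,*

$$\lim_n\limsup_iD(x_i,y_n)=0\quad\Longrightarrow\quad(G(y_n))\text{ converges in norm}.$$

*Proof.* Suppose that $F$ exists, and let $b$ be the weak limit of a subsequence of $(x_i)$. Since $F$ is weakly lsc,

$$0\le F(b)-\ell_{y_n}(b)\le\limsup_iD(x_i,y_n).$$

Thus (W3′) follows from Lemma 1(i).

Conversely, assume (W1), (W2), and (W3′), and let $g:=\sup_{y\in E}\ell_y$. If $E$ is bounded, (W1) implies (5), so $f$ is epi-pointed in either case. Its weakly lsc hull $\bar f$ is epi-pointed, majorizes $g$, and has the same lsc convex hull as $f$. By Proposition 3 and the proof of Theorem 9, it suffices to show that $g$ is Fréchet differentiable at each $b$ with $g(b)=\bar f(b)$.

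The point $(b,g(b))$ lies in the weak closure of

$$\{(x,t)\in\operatorname{epi}f\mid t-\langle x_0^*,x\rangle<g(b)-\langle x_0^*,b\rangle+1\},$$

and this set is bounded by (5). In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set. Hence there are $x_i\in E$ with $x_i\rightharpoonup b$ and $\limsup_if(x_i)\le g(b)$. If $\ell_{y_n}(b)\to g(b)$, then

$$0\le\limsup_iD(x_i,y_n)\le g(b)-\ell_{y_n}(b)\to0.$$

We conclude by (W3′) and Lemma 1(ii). ∎

*Remark 2.* (i) If $E$ is compact, $G$ is continuous, and (W1) holds, then (W3′) reduces to the implication $D(x,y)=0\Rightarrow G(x)=G(y)$. This is the criterion of [6, 8].

(ii) In general the convex combinations are needed, even in the plane. Take $E=\{(s,t)\mid|t|=e^{-s^2}\}$, $f(s,t)=|t|$, and $G(s,t)=(0,\operatorname{sign}t)$. Conditions (W1), (W2), and (W3′) hold. Condition (W3) fails when $\mu_n$ is uniform on the two points $(\pm n,e^{-n^2})$ and $y_n=(0,(-1)^n)$. This is an instance of the corners at infinity studied in [7].

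We finish with subspaces. Here the derivative is prescribed only along the subspace, so it must first be lifted to $X^*$. Continuous liftings were used for nonconvex extension in [3]. We use Michael's theorem [16]: a lower semicontinuous set-valued map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

THEOREM 11. *Let $X$ have $(A_1)$, and let $Y\subset X$ be a closed subspace.*

(i) *A convex function $\varphi\in C^1(Y)$ has a convex $C^1$ extension to $X$ if and only if it has a continuous convex extension to $X$.*

(ii) *Every equivalent Fréchet smooth norm on $Y$ is the restriction of an equivalent Fréchet smooth norm on $X$.*

*Proof.* (i) Only sufficiency needs proof. Let $\psi:X\to\mathbb R$ be a continuous convex extension of $\varphi$. Give $X^*\times\mathbb R$ and $Y^*\times\mathbb R$ the maximum norms. For $(y^*,a)\in\operatorname{epi}\varphi^*$, define

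$$\Gamma(y^*,a):=\{x^*\in X^*\mid x^*_{|Y}=y^*,\ \operatorname{dist}((x^*,a),\operatorname{epi}\psi^*)<1\}.$$

This set is convex. It is nonempty because $y^*\le\psi+a$ on $Y$, so the Hahn–Banach theorem gives an extension $x^*\le\psi+a$.

The map $\Gamma$ is lower semicontinuous. Indeed, let $x^*\in\Gamma(y^*,a)$, and let $(z^*,a')\in\operatorname{epi}\varphi^*$ be close enough to $(y^*,a)$. Adding to $x^*$ a norm-preserving extension of $z^*-y^*$ gives a point of $\Gamma(z^*,a')$ at distance $\|z^*-y^*\|$ from $x^*$.

Let $\sigma$ be a continuous selection of the map $(y^*,a)\mapsto\overline{\Gamma(y^*,a)}$, and put

$$g(x):=\sup\{\langle\sigma(y^*,a),x\rangle-a\mid(y^*,a)\in\operatorname{epi}\varphi^*\}.$$

Then $g\le\psi+\|\cdot\|+1$, so $g$ is a continuous convex function. On $Y$ we have $g=\varphi$.

Fix $y\in Y$, and let $(y_n^*,a_n)\in\operatorname{epi}\varphi^*$ satisfy $\langle y_n^*,y\rangle-a_n\to\varphi(y)$. By Lemma 1(i), applied in $Y$, we have $y_n^*\to\varphi'(y)$. Hence $(y_n^*,a_n)$ converges in $\operatorname{epi}\varphi^*$, and $\sigma(y_n^*,a_n)$ converges in $X^*$. By Lemma 1(ii), $g$ is Fréchet differentiable at $y$ as a function on $X$.

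Let $f$ equal $\varphi$ on $Y$ and $+\infty$ elsewhere. Then $C(g,f)=Y$, and Theorem 7 gives the required extension.

(ii) Let $|\cdot|$ be the given norm. It extends to an equivalent norm on $X$ [12, Section II.8]. By (i), $|\cdot|^2$ has a convex $C^1$ extension $F$. After symmetrization, $F$ is even, and so $F\ge F(\theta)=0$. Choose $\rho>0$ with $F\le1$ on $\rho B_X$.

Apply Theorem 7 to $g:=4\rho^{-2}\operatorname{dist}(\cdot,Y)^2$ and $f:=\mathrm I_Y$, and symmetrize again. This gives an even convex $H\in C^1(X)$ with $H\ge g$ and $H=0$ on $Y$. Set $\Phi:=F+H$ and $B:=\{\Phi\le1\}$. Then $B$ is a closed convex symmetric neighborhood of $\theta$, and $B\cap Y$ is the unit ball of $|\cdot|$.

The set $B$ is bounded. Indeed, each $x\in B$ has $\operatorname{dist}(x,Y)\le\rho/2$, so $x=y+w$ with $y\in Y$ and $\|w\|\le\rho$. By convexity,

$$|y/2|^2=F(y/2)\le\tfrac12\big(F(x)+F(-w)\big)\le1.$$

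The Minkowski functional $N$ of $B$ is therefore an equivalent norm extending $|\cdot|$. For $x\ne\theta$, it satisfies $\Phi(x/N(x))=1$. Since $\langle\Phi'(u),u\rangle\ge\Phi(u)-\Phi(\theta)=1$ whenever $\Phi(u)=1$, the implicit function theorem shows that $N$ is $C^1$ on $X\setminus\{\theta\}$. ∎

**Conclusion.** For weakly lsc epi-pointed functions on reflexive spaces, the lsc convex hull inherits differentiability, as it does in $\mathbb R^n$. For general functions it may not. In spaces with $(A_1)$, the hull nevertheless decides whether a smooth convex relaxation exists above a given continuous convex minorant: the only obstruction is a point of contact at which the minorant is not Fréchet differentiable. These results are of first order, and they give no modulus of continuity for the derivative.
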